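# The Optimal Abstention Exponent and a Criterion for Density One in Estimating Residual Waiting Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study almost surely consistent estimation, along stopping times $\lambda_n$, of the expected time to the next zero in a stationary ergodic binary process in which zeros occur. Morvai and Weiss achieved this when the waiting time has a moment of order $\alpha>2$, with $\lambda_n/n\to1$ for renewal processes. For any prescribed $\alpha>0$ we give a scheme that is consistent for all non-renewal processes, and for all renewal processes whose waiting time has a moment of order $\alpha$. For the latter, $\lambda_n-n=O(n^\rho\log^7n)$ with
$$\rho=\max\Big\{\frac{2\alpha+1}{(\alpha+1)^2},\ \frac3{\alpha+3}\Big\}.$$
No scheme consistent on these renewal processes attains a smaller exponent on all of them. Among processes that regenerate at a fixed word ending in zero, we also characterize the classes on which a universally consistent scheme can have density one.

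## I. INTRODUCTION AND RESULTS

Throughout, a *process* is a two-sided stationary ergodic binary sequence $\{X_n\}$ with $P(X_0=0)>0$. We write $X_i^j=(X_i,\dots,X_j)$. A word $x$ has length $|x|$ and probability $P(x)$. Logarithms are natural. The residual waiting time and its conditional mean are
$$\sigma_t=\min\{l\ge0:X_{t+l+1}=0\},\qquad \theta_t=E(\sigma_t\mid X_0^t).$$
The latter is finite once a zero has been observed (see Step 1).

A *scheme* is a rule which, given $X_0^t$, either abstains or announces a number. Let $\lambda_0<\lambda_1<\cdots$ be the times of its announcements and $f_0,f_1,\dots$ the numbers announced. Then $\lambda_n-n$ counts the abstentions before time $\lambda_n$. The scheme is *consistent* for a process if, almost surely, all $\lambda_n$ are finite and $f_n-\theta_{\lambda_n}\to0$. It has *density one* if $\lambda_n/n\to1$ almost surely.

For each $\alpha>2$, Morvai and Weiss [9] constructed a scheme that is consistent whenever $E\sigma_0^\alpha<\infty$, and has density one if the process is in addition a renewal process. When the process is known to be renewal, they had shown that $\alpha>1$ suffices and that the moment condition cannot simply be dropped [8, Theorems 2 and 4]. Their later papers treat the conditional distribution [10], average errors [11] and error rates for renewal processes [12].

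We strengthen the theorem of [9] in two directions. First, we find the optimal exponent for the number of abstentions, as a function of the moments available and the accuracy demanded. Second, we replace the moment hypothesis by a necessary and sufficient condition, which also covers processes that regenerate at a longer word. We know of no earlier result of either kind for this problem.

Fix a word $w$ ending in $0$. A *return word* is a nonempty word $v$ such that $w$ occurs in $wv$ as a prefix, as a suffix, and nowhere else. The part of $X_0^t$ after the first occurrence of $w$ splits uniquely as $V_1\cdots V_Nu_t$. Here the $V_i$ are return words, $N=N(t)$, and $u_t$ is an unfinished, possibly empty, return word. Put $N(t)=0$ if $w$ has not occurred.

The process is *$w$-renewal with law $q$* if $P(w)>0$ and, given $X_0^{|w|-1}=w$, the $V_i$ are independent with law $q$. The laws that arise are exactly those of finite mean length $\mu(q)$. For $w=0$ these are the ordinary renewal processes. In that case we identify $V_i$ with its length $T_i$, called a *gap*, and $u_t$ with its length $\tau_t$, called the *age*.

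Our scheme is assembled from three auxiliary algorithms.

*The sparse rule* uses the stopping times of Morvai [5]:
$$\eta_0=0,\qquad \eta_{j+1}=\eta_j+\min\{t>0:X_t^{t+\eta_j}=X_0^{\eta_j}\}.$$
At time $\eta_j$, $j\ge1$, it announces
$$g_j=\frac1j\sum_{i=0}^{j-1}\min\big(\sigma_{\eta_i},\ \eta_{i+1}-\eta_i,\ i^{1/4}\big).$$
This is the estimator of [9] with an additional truncation.

*The test* checks the $w$-renewal property. Tests for this purpose appear in [7] and [9]; the following version has a short proof. Put
$$\hat\pi_N(v_1,\dots,v_l)=\frac1N\#\{1\le i\le N-l+1:(V_i,\dots,V_{i+l-1})=(v_1,\dots,v_l)\}.$$
The test is passed at time $t$ if $N=N(t)\ge3$ and
$$\Big|\hat\pi_N(v_1,\dots,v_l)-\prod_{i=1}^l\hat\pi_N(v_i)\Big|\le N^{-1/4}$$
for all tuples of return words of total length at most $\log N$.

*The dense rule* takes $w=0$ and has two parameters,
$$\alpha>0,\qquad 0\le\gamma<\min\Big\{\frac12,\frac{\alpha}{\alpha+1}\Big\}.$$
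Define
$$\hat S_N(k)=\frac1N\#\{i\le N:T_i>k\},\qquad M_N=\lceil N^{1/(\alpha+1)}\rceil,\qquad \varepsilon_N=\sqrt{\frac{5\log N}N},$$
$$W_N(k)=\varepsilon_N\sum_{k<j\le M_N}\sqrt{\hat S_N(j)}+M_N\varepsilon_N^2 .$$
At time $t$, with $N=N(t)$ and $k=\tau_t$, the rule abstains unless
$$W_N(k)\le \frac{\hat S_N(k)}{N^{\gamma}\log N}.\tag{1}$$
If (1) holds, it announces
$$h_N(k)=\frac1{\hat S_N(k)}\sum_{k<j\le M_N}\hat S_N(j).$$

*The final scheme* follows the dense rule at times when the test for $w=0$ is passed, and the sparse rule at all other times. For $\beta\ge\alpha$ put
$$\kappa=\min\Big\{\frac{\alpha}{\alpha+1}-\gamma,\ (1-2\gamma)\frac{\beta+1}{\beta+3}\Big\},\qquad \rho=1-\frac{\beta}{\beta+1}\,\kappa .\tag{2}$$
Both numbers lie in $(0,1)$. The scheme does not depend on $\beta$.

**Theorem 1.** *The final scheme is consistent for every non-renewal process, with no moment assumption. For every renewal process with $E\sigma_0^\beta<\infty$, where $\beta\ge\alpha$, almost surely*
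$$|f_n-\theta_{\lambda_n}|=o(\lambda_n^{-\gamma})\qquad\text{and}\qquad \lambda_n-n=O(n^\rho\log^7n).$$

**Theorem 2.** *Let $\alpha,\beta,\gamma,\rho$ be as above, and let $0<\varphi_n=o(n^\rho)$. Suppose that for every renewal process with $E\sigma_0^\alpha<\infty$ a scheme almost surely makes infinitely many announcements, with $|f_n-\theta_{\lambda_n}|=O(\lambda_n^{-\gamma})$. Then for some renewal process with $E\sigma_0^\beta<\infty$,*
$$P\Big(\limsup_{n\to\infty}\frac{\lambda_n-n}{\varphi_n}=\infty\Big)>0.$$

Taking $\gamma=0$ and $\beta=\alpha$ gives the exponent in the abstract. Under the hypothesis $\alpha>2$ of [9], the conclusion $\lambda_n-n=o(n)$ thus improves to $o(n^{3/5})$. The first term in $\kappa$ comes from long gaps that are too rare to have been observed, and the second from sampling noise. The two theorems determine the exponent, but not the logarithmic factor.

We turn to the criterion. Let $w$ be any word ending in $0$, and let $\mathcal P$ be the space of all laws on its return words, with the total variation metric. For $q\in\mathcal P$ and a word $u$ put
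$$S_q(u)=q\{v:u\text{ is a proper prefix of }v\},\qquad m_q(u)=\frac1{S_q(u)}\sum_{l\ge1}S_q(u1^l),$$
with $m_q(u)=0$ if $S_q(u)=0$. For $q\in A\subset\mathcal P$ define
$$\omega_A(q)=\sup_{u:\,S_q(u)>0}\ \limsup_{p\to q,\ p\in A}\big(m_p(u)-m_q(u)\big),$$
where $\mu(q)<\infty$ and $p=q$ is allowed, so that $\omega_A(q)\ge0$.

In the next theorem, $\mathcal D$ is the class of laws on which consistency is required, and $\mathcal C$ is the class on which density one is required.

**Theorem 3.** *Let $F_1\subset F_2\subset\cdots$ be closed subsets of $\mathcal P$ consisting of laws of finite mean length, and let $\mathcal C\subset\mathcal D=\bigcup_rF_r$. The following are equivalent.*

(i) *Some scheme is consistent for all processes that are not $w$-renewal and for all $w$-renewal processes with law in $\mathcal D$, and has density one for those with law in $\mathcal C$.*

(ii) *For every $r$ and every nonempty $A\subset\mathcal C\cap F_r$ we have $\inf_{q\in A}\omega_A(q)=0$.*

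The choice $F_r=\{q:\mu(q)\le r\}$ asks for consistency on all processes. We do not claim that the scheme in (i) is computable.

**Corollary 1.** *Given $\alpha>0$ and $d\ge1$, one scheme is consistent for all processes with $E\sigma_0^\alpha<\infty$, and has density one for all of these that are $w$-renewal for some word $w$ of length at most $d$ ending in $0$.*

This includes all Markov chains of order at most $d$. With $w=10$ it also includes alternating renewal processes that satisfy the moment condition.

**Corollary 2.** *Call a class of gap laws with finite means admissible if some scheme is consistent for all processes and has density one on the corresponding renewal processes.*

(a) *A class is admissible if the mean, restricted to the class, is continuous in total variation.*

(b) *For $\mathcal M\subset(1,\infty)$, the class of all gap laws with mean in $\mathcal M$ is admissible if and only if $\mathcal M$ contains no bounded strictly increasing infinite sequence.*

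For example, the gap laws with integer mean form an admissible class, although no higher moment is assumed.

Topological criteria for eventually correct decisions go back to Dembo and Peres [2]. An obstruction by increasing sequences, similar to that in (b), was found for entropy by Wu and Santhanam [14, Theorem 6]. Our lower bounds combine Baire's theorem with Le Cam's two-point method [13, Chapter 2] and with the remote-mass perturbation of Bahadur and Savage [1].

## II. PROOFS OF THE THEOREMS

After a preliminary step, Steps 1–4 prove Theorem 1 and Step 5 proves Theorem 2. Steps 6 and 7 prove Theorem 3, and Step 8 gives the corollaries. The letter $C$ denotes constants that may depend on the process and the parameters.

**Step 0.** We collect standard facts about $w$-renewal processes.

For such a process the $V_i$ are independent with law $q$, and independent of the data up to the first occurrence of $w$. Every return word ends in $0$, so $\theta_t=m_q(u_t)$ once $w$ has occurred. Almost surely $N(t)/t\to1/\mu(q)$, and the times with $u_t=u$ have density $S_q(u)/\mu(q)$. These densities sum to one. Averaging over a return word gives
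$$\mu(q)\,E\sigma_0^\beta=E\sum_R\sum_{i=1}^{|R|}i^\beta,\tag{3}$$
where $R$ ranges over the maximal runs of ones in $V_1$.

For $w=0$ we have $S_q(k)=P(T_1>k)$ and
$$m_q(k)=\frac{\sum_{j>k}S_q(j)}{S_q(k)}=\frac{\mu(q)-\sum_{j=0}^kS_q(j)}{S_q(k)}.\tag{4}$$
By (3), $E\sigma_0^\beta<\infty$ is then equivalent to $ET_1^{\beta+1}<\infty$. We write $a=\alpha+1$ and $b=\beta+1$.

Let $P_q$ be the law of $X_0^\infty$ given $X_0^{|w|-1}=w$. Almost sure statements remain true under $P_q$. The cylinder $wv_1\cdots v_Nu$ has probability $q(v_1)\cdots q(v_N)S_q(u)$, which is continuous in $q$. Finally, $q\mapsto S_q(u)$ is continuous, so $q\mapsto m_q(u)$ is lower semicontinuous on $\mathcal P$.

**Step 1.** The sparse rule is consistent for every process.

We use the passage to the backward direction from [5] and [6]. Let $\mathcal X_0=\{0,1\}$. Let $\mathcal X_{j+1}$ consist of the words in which some $x\in\mathcal X_j$ occurs as a proper prefix, as a suffix, and nowhere else. By induction, no word of $\mathcal X_j$ is a proper prefix or suffix of another. In particular, each word of $\mathcal X_{j+1}$ determines its $x$.

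By Poincaré recurrence, almost surely $X_0^\infty$ has exactly one prefix in $\mathcal X_j$, namely $X_0^{\eta_j}$, and $X_{-\infty}^0$ has exactly one suffix $Y_j$ in $\mathcal X_j$. Each equals a given $x\in\mathcal X_j$ with probability $P(x)$, and each determines its predecessors in the same way. Hence the sequences $(X_0^{\eta_j})_{j\ge0}$ and $(Y_j)_{j\ge0}$ have the same law. The $\sigma$-fields generated by the $Y_j$ increase to that generated by $X_{-\infty}^0$.

For $c\ge0$ put
$$G_c(x)=E\big((\sigma_0-c)^+\mid X_{1-|x|}^0=x\big).$$
The events $\Omega_k=\{X_{-k}^0=01^k\}$, $k\ge0$, partition the space up to a null set, and by stationarity
$$E(\sigma_0;\Omega_k)=\sum_{l\ge1}P(\Omega_{k+l})\le1.$$
Thus $G_c(x)$ is finite when $x$ contains a zero. Since $\Omega_k$ is determined by $Y_k$, the martingale convergence theorem applies on each $\Omega_k$. It gives, almost surely for all integers $c\ge0$,
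$$G_c(Y_j)\to E\big((\sigma_0-c)^+\mid X_{-\infty}^0\big).$$
The limit is finite and decreases to zero as $c\to\infty$. By monotonicity in $c$, we get $G_{j^{1/4}}(Y_j)\to0$. Transferring to the forward sequence, almost surely
$$\theta_{\eta_j}=G_0(X_0^{\eta_j})\ \text{has a finite limit},\qquad G_{j^{1/4}}(X_0^{\eta_j})\to0.\tag{5}$$

Let $Z_j=\min(\sigma_{\eta_j},\eta_{j+1}-\eta_j,j^{1/4})$, which is a function of $X_0^{\eta_{j+1}}$. The martingale differences $Z_j-E(Z_j\mid X_0^{\eta_j})$ have variances at most $j^{1/2}$. Since $\sum j^{-3/2}<\infty$, their averages tend to zero almost surely.

The word $X_0^{\eta_{j+1}}$ has period $\eta_{j+1}-\eta_j$. So if $X_0^{\eta_j}$ contains a zero, there is also a zero at some time in $(\eta_j,\eta_{j+1}]$. In that case $Z_j=\min(\sigma_{\eta_j},j^{1/4})$, and
$$E(Z_j\mid X_0^{\eta_j})=\theta_{\eta_j}-G_{j^{1/4}}(X_0^{\eta_j}).$$
Together with (5), this shows that $g_j-\theta_{\eta_j}\to0$ almost surely.

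**Step 2.** Almost surely, the test is eventually always passed if the process is $w$-renewal, and eventually always failed otherwise.

If $P(w)=0$, the test is never passed. If $P(w)>0$, the ergodic theorem gives
$$\hat\pi_N(v_1,\dots,v_l)\to P(wv_1\cdots v_l)/P(w).$$
For a process that is not $w$-renewal, one of these limits fails to factor, and so the test eventually fails.

Now let the $V_i$ be independent with law $q$. A tuple is determined by its concatenation, so at most $2N$ tuples are tested, each with $l\le\log N$. Changing one $V_i$ changes $\hat\pi_N$ by at most $l/N$. McDiarmid's inequality [4] therefore gives
$$P\big(|\hat\pi_N-E\hat\pi_N|>N^{-1/3}\big)\le2\exp(-2N^{1/3}/\log^2N).$$
Also $|E\hat\pi_N(v_1,\dots,v_l)-\prod_i q(v_i)|\le l/N$. By the Borel–Cantelli lemma, eventually every tested difference is at most $(l+1)N^{-1/3}+l/N\le N^{-1/4}$.

Steps 1 and 2 prove the first assertion of Theorem 1. For renewal processes it remains to study the dense rule.

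**Step 3.** We bound the error of the dense rule.

Assume $ET_1^b<\infty$. We omit the subscript $q$, and often $N$. Then $S(k)\le C(k+1)^{-b}$. We first show that almost surely, for all large $N$,
$$\sup_{k\ge0}\Big|\sqrt{\hat S(k)}-\sqrt{S(k)}\Big|\le\varepsilon.\tag{6}$$
The relative entropy between Bernoulli laws with parameters $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. By Chernoff's bound, a given $k$ violates (6) with probability at most $2e^{-N\varepsilon^2}=2N^{-5}$. We sum this over $k<N^3$. For $k\ge N^3$ we have $S(k)\le\mu N^{-3}\le\varepsilon^2$, and all these $\hat S(k)$ vanish outside an event of probability at most $\mu N^{-2}$. The Borel–Cantelli lemma yields (6).

Suppose $N$ is large and (1) and (6) hold. Put
$$R=\sum_{j>k}S(j),\qquad \hat R=\sum_{k<j\le M}\hat S(j).$$
By (6), $|\hat S(j)-S(j)|\le2\varepsilon\sqrt{\hat S(j)}+\varepsilon^2$. Also
$$\sum_{j>M}S(j)\le CM^{1-a}\le CM/N\le M\varepsilon^2.$$
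Hence $|\hat R-R|\le2W(k)$.

Condition (1) forces $\hat S(k)\ge4\varepsilon^2$. Therefore $S(k)\ge\hat S(k)/4$ and $|\hat S(k)-S(k)|\le3\varepsilon\sqrt{\hat S(k)}$. Since $\hat S$ is nonincreasing, $\varepsilon\hat R/\sqrt{\hat S(k)}\le W(k)$. Combining these bounds,
$$|h(k)-m(k)|\le\frac{|\hat R-R|}{S(k)}+\frac{\hat R\,|\hat S(k)-S(k)|}{\hat S(k)S(k)}\le\frac{20\,W(k)}{\hat S(k)}\le\frac{20}{N^\gamma\log N}.$$
Because $N(t)/t\to1/\mu$, an announcement at time $t$ has error $o(t^{-\gamma})$.

**Step 4.** We count the abstentions of the dense rule.

Put $s_N=N^{-\kappa}\log^5N$. We claim that eventually (1) holds for every $k$ with $s:=S(k)\ge s_N$. Since $\kappa<1$, (6) gives $\hat S(k)\ge s/4$ and
$$W(k)\le\varepsilon\sum_{k<j\le M}\sqrt{S(j)}+2M\varepsilon^2.$$
The indices $j\le s^{-1/b}$ contribute at most $s^{1/2-1/b}$ to the sum. For $s^{-1/b}<j\le M$, monotonicity of $j^{1-b/2}$ gives
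$$\sqrt{S(j)}\le Cj^{-1}j^{1-b/2}\le Cj^{-1}\big(s^{1/2-1/b}+M^{1-b/2}\big).$$
Moreover $M^{1-b/2}\le MN^{-1/2}$, because $b\ge a$. Using (2), we obtain
$$\frac{W(k)}{s}\le C\log^{3/2}N\,\Big(N^{-1/2}s_N^{-1/2-1/b}+N^{-\alpha/a}s_N^{-1}\Big)\le CN^{-\gamma}\Big((\log N)^{-1-5/b}+(\log N)^{-7/2}\Big).$$
The right side is $o(N^{-\gamma}/\log N)$, which proves the claim.

For large $N$, the number of abstentions at times with $N(t)=N$ is therefore at most
$$D_N=\#\{0\le k<T_{N+1}:S(k)<s_N\}.$$
Its expectation satisfies
$$ED_N\le\sum_{k\ge0}\min\big(s_N,\,C(k+1)^{-b}\big)\le Cs_N^{1-1/b}\le CN^{\rho-1}\log^5N.$$
Thus $\sum_{N\ge3}D_N/(N^\rho\log^7N)$ converges almost surely. By Kronecker's lemma and $N(t)\le t$, there are $o(t^\rho\log^7t)$ abstentions up to time $t$. It follows that $\lambda_n/n\to1$, and then that $\lambda_n-n=O(n^\rho\log^7n)$. Theorem 1 is proved.

**Step 5.** We prove Theorem 2.

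*A ball on which the error is uniformly controlled.* Let $\mathcal Q$ be the set of gap laws with a finite moment of order $a$. It is complete for the metric given by $\|p\|=\sum_kk^a|p(k)|$. Let $\mathcal E_J(p)$ be the event that at some time $t\ge1$ the scheme announces a number at distance greater than $Jt^{-\gamma}$ from $m_p(\tau_t)$. By hypothesis, the sets
$$\mathcal H_J=\{p\in\mathcal Q:P_p(\mathcal E_J(p))\le1/4\},\qquad J=1,2,\dots,$$
cover $\mathcal Q$.

These sets are closed. Indeed, if $p\notin\mathcal H_J$, then finitely many cylinders of positive probability, each ending in such an error, have a union of probability greater than $1/4$. Their probabilities are continuous at $p$, and by (4) so are the corresponding values $m_p(\tau_t)$.

By Baire's theorem, some $\mathcal H_J$ contains an open ball of radius $3c$, with $0<c\le1/4$, about a finitely supported law $q^0$. Fix this $J$ and an integer $H>\mu(q^0)+1$.

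*The process.* Choose $0<\delta<1/2$ with $2\delta(\|q^0\|+3^a)<c$. For $j\ge1$ set
$$\delta_j=\delta2^{-j},\qquad s_j=\delta_jn_j^{-\kappa},\qquad K_j=\lfloor n_j^{\kappa/b}\rfloor.$$
Here the integers $n_j$ increase so fast that $K_1$ exceeds every point in the support of $q^0$, and
$$K_{j+1}>3K_j,\qquad n_js_j\ge j,\qquad \varphi_{Hn_j}\le\delta_j^2n_j^\rho.$$
Let $q$ put mass $s_j$ at each of $2K_j$ and $3K_j$, and distribute the remaining mass in proportion to $q^0$. Since $s_jK_j^b\le\delta_j$, the law $q$ has a finite moment of order $b$, and $\|q-q^0\|<c$. In particular $\mu(q)<H$.

Suppose, for a contradiction, that $\lambda_n-n=O(\varphi_n)$ almost surely for this process. Write $n,s,K$ for $n_j,s_j,K_j$. Let $\Gamma_j$ be the event that an announcement is made at some time $t$ with
$$n/2\le t<T_1+\dots+T_n,\qquad K\le\tau_t<2K.$$

The number of $i\in(n/2,n]$ with $T_i\in\{2K,3K\}$ is binomial with mean at least $ns\ge j$. With $P_q$-probability tending to one, it is at least $ns/2$, and also $T_1+\dots+T_n\le Hn$. Each of these gaps contains $K$ times of the displayed kind. If in addition $\Gamma_j$ fails, then, since $\rho=1-\kappa+\kappa/b$,
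$$\lambda_{Hn}-Hn\ge\frac{nsK}2\ge\frac{\delta_jn^\rho}4\ge\frac{\varphi_{Hn}}{4\delta_j}.$$
By our supposition, the probability of this tends to zero. Hence
$$P_q(\Gamma_j)\to1.\tag{7}$$

*A competing law.* Obtain $q'$ from $q$ by moving mass $h\le s$ from $2K$ to a point $L>2K$. For $K\le k<2K$ we have $S_{q'}(k)=S_q(k)\le4s$. By (4),
$$m_{q'}(k)-m_q(k)\ge\Delta:=\frac{h(L-2K)}{4s}.$$
We choose $h$ and $L$ according to which term gives the minimum in (2).

If $\kappa=\alpha/a-\gamma$, take $h=c/n$ and $L=\lfloor n^{1/a}\rfloor$. For large $j$ we have $L\ge4K$, because $\kappa/b<1/a$. Then $\|q'-q\|\le2hL^a\le2c$. The two laws of $(T_1,\dots,T_n)$ are within $nh\le1/4$ in total variation, and
$$\Delta\ge\frac c{16}\,\delta_j^{-1}n^{-\gamma}.$$

If $\kappa=(1-2\gamma)b/(b+2)$, take $h=\frac18\sqrt{s/n}$ and $L=3K$. Then $\|q'-q\|\le2\cdot3^a\delta_j\le2c$, and
$$\sum_k\big(\sqrt{q(k)}-\sqrt{q'(k)}\big)^2\le\frac{2h^2}s=\frac1{32n}.$$
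This squared Hellinger distance is subadditive over products and dominates the square of the total variation distance. So the two laws of $(T_1,\dots,T_n)$ are again within $1/4$. In this case
$$\Delta=\frac{K}{32\sqrt{ns}}\ge\frac1{64}\,\delta_j^{-1/2}n^{-\gamma}.$$

In both cases, for large $j$, we have $q,q'\in\mathcal H_J$ and $\Delta>2J(n/2)^{-\gamma}$. On $\Gamma_j$, the first announcement witnessing $\Gamma_j$ must therefore be more than $Jt^{-\gamma}$ away from $m_q(\tau_t)$ or from $m_{q'}(\tau_t)$. Both alternatives are events determined by $T_1,\dots,T_n$. Consequently
$$P_q(\Gamma_j)\le P_q(\mathcal E_J(q))+P_{q'}(\mathcal E_J(q'))+\tfrac14\le\tfrac34.$$
This contradicts (7) and proves Theorem 2.

**Step 6.** We show that (ii) implies (i) in Theorem 3.

For $r,j\ge1$ define sets $A_\xi=A_\xi^{r,j}$, indexed by ordinals, by
$$A_0=\mathcal C\cap F_r,\qquad A_{\xi+1}=\{q\in A_\xi:\omega_{A_\xi}(q)\ge1/j\},$$
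taking intersections at limit ordinals. By (ii), they decrease strictly as long as they are nonempty. Hence they are eventually empty.

From the first $N$ return words form the open set
$$B_N=\{p\in\mathcal P:\sup_v|p(v)-\hat\pi_N(v)|<N^{-1/4}\}.$$
Let $r_N$ be the least $r$ with $F_r\cap B_N\ne\emptyset$, or $1$ if there is none. With $A_\xi=A_\xi^{r_N,j}$ and $\inf\emptyset=\infty$, put
$$\underline m_N(u)=\inf_{p\in B_N}m_p(u),\qquad \overline m_{N,j}(u)=\inf_{\xi:\,A_\xi\cap B_N\ne\emptyset}\ \sup_{p\in A_\xi\cap B_N}m_p(u).$$

When the test for $w$ fails, the scheme follows the sparse rule. When it is passed, the scheme announces $\underline m_N(u_t)$ if
$$\overline m_{N,j}(u_t)\le\underline m_N(u_t)+1/j\qquad\text{for all }1\le j\le|u_t|,\tag{8}$$
and otherwise abstains. By Steps 1 and 2 it is consistent for every process that is not $w$-renewal.

Let the process be $w$-renewal with law $q\in\mathcal D$. The test is then eventually passed. Enumerating the return words and applying the Dvoretzky–Kiefer–Wolfowitz inequality [3], we get $P(q\notin B_N)\le2e^{-\sqrt N/2}$. Pointwise convergence in $\mathcal P$ implies convergence in total variation. So almost surely the $B_N$ are eventually open neighborhoods of $q$, and they shrink to $q$.

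Since the $F_r$ are closed, $r_N$ is eventually the least $r$ with $q\in F_r$. By lower semicontinuity,
$$\underline m_N\le m_q\ \text{ for large }N,\qquad \underline m_N(u)\to m_q(u)\ \text{ for each }u.\tag{9}$$

*Consistency.* Condition (8) is vacuous when $u_t$ is empty, so there are infinitely many announcements. Fix $j$, and let $\zeta$ be the least ordinal for which $q$ is not in the closure of $A_\zeta$. Eventually $B_N$ misses $A_\zeta$. Every $\xi$ in the definition of $\overline m_{N,j}$ is then smaller than $\zeta$, so $q$ lies in the closure of $A_\xi\cap B_N$. Lower semicontinuity gives
$$\overline m_{N,j}(u)\ge m_q(u)\quad\text{for all }u\text{ simultaneously}.$$
By (8) and (9), every sufficiently late announcement with $|u_t|\ge j$ has error at most $1/j$. For the finitely many words with $|u|<j$, the error tends to zero by (9). Since $j$ is arbitrary, the scheme is consistent.

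*Density one.* Let $q\in\mathcal C$ and $S_q(u)>0$. For each $j$ there is a $\xi$ with $q\in A_\xi\setminus A_{\xi+1}$. For this $\xi$,
$$\limsup_{N\to\infty}\overline m_{N,j}(u)\le m_q(u)+\omega_{A_\xi}(q)<m_q(u)+1/j.$$
With (9), this shows that (8) holds at all sufficiently late times with $u_t=u$. The densities of these sets of times sum to one, so the scheme has density one.

**Step 7.** We show that (i) implies (ii) in Theorem 3.

Suppose a scheme as in (i) exists, but $\omega_A>2c>0$ throughout some nonempty $A\subset\mathcal C\cap F_r$. The closure $\overline A$ is a complete metric space contained in $\mathcal D$. For $J\ge|w|$, let $\mathcal G_J$ be the set of $p\in\overline A$ such that
$$P_p\big(\text{at some }t\ge J\text{ a number below }m_p(u_t)-c\text{ is announced}\big)>\tfrac12.$$
This set is open in $\overline A$. Membership is witnessed by finitely many cylinders, their probabilities are continuous in $p$, and each $m_p(u)$ is lower semicontinuous.

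It is also dense. Given $q\in A$, choose $u$ with $S_q(u)>0$ and laws $p_i\in A$ with
$$p_i\to q,\qquad m_{p_i}(u)>m_q(u)+2c.$$
Under $P_q$ the times with $u_t=u$ have positive density, and the scheme is consistent and has density one. Hence almost surely there is a $t\ge J$ with $u_t=u$ at which a number below $m_q(u)+c$ is announced. This event is a union of cylinders, so its $P_{p_i}$-probability exceeds $1/2$ for large $i$. For these $i$ we have $p_i\in\mathcal G_J$.

Baire's theorem gives a law $p\in\bigcap_J\mathcal G_J\subset\mathcal D$. With $P_p$-probability at least $1/2$, the error exceeds $c$ infinitely often. This contradicts consistency and proves Theorem 3.

**Step 8.** We derive the corollaries.

For Corollary 1, fix $w$ and let $\ell(v)$ be the length of the longest run of ones in $v$. Take
$$F_r=\Big\{q:\sum_vq(v)\big(|v|+\ell(v)^{\alpha+1}\big)\le r\Big\},\qquad\mathcal C=\mathcal D.$$
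These sets are closed by Fatou's lemma. By (3), $\mathcal D$ contains the law of every $w$-renewal process with $E\sigma_0^\alpha<\infty$. For $p\in F_r$,
$$\sum_{l>L}S_p(u1^l)\le\sum_vp(v)(\ell(v)-L)^+\le rL^{-\alpha}.$$
So $p\mapsto m_p(u)$, restricted to $F_r$, is continuous wherever $S_p(u)>0$. Thus $\omega_A=0$ for all $A\subset F_r$, and Theorem 3 supplies a scheme for $w$.

Run these schemes in parallel for the finitely many words $w$ in question. Whenever at least one of them announces, announce the value given by the first. The resulting scheme has the required properties.

For Corollary 2, take $w=0$ and $F_r=\{q:\mu(q)\le r\}$, again closed by Fatou's lemma. By (4), for $q\in A\subset F_r$,
$$\omega_A(q)=\sup_{k:\,S_q(k)>0}\ \frac{\limsup_{p\to q,\,p\in A}\mu(p)-\mu(q)}{S_q(k)}.$$
This gives (a). If $\mathcal M$ contains no bounded strictly increasing sequence, then the mean attains a maximum on every nonempty $A\subset\mathcal C\cap F_r$. At a maximizer $\omega_A$ vanishes, so (ii) holds.

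Conversely, let $e_1<e_2<\dots\le r$ lie in $\mathcal M$. Let $A$ be the nonempty set of laws with unbounded support and mean in $\{e_1,e_2,\dots\}$. If $q\in A$ has mean $e_i$, mix it with the point mass at a large integer $L$, giving that point weight $(e_{i+1}-e_i)/(L-e_i)$. The mixtures belong to $A$, have mean $e_{i+1}$, and converge to $q$ as $L\to\infty$. Since $0<S_q(k)\to0$, we get $\omega_A(q)=\infty$ for every $q\in A$, and (ii) fails. This proves (b). ∎
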